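# Completeness and inapproximability of symbolic safety synthesis with overlapping subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the overlap patterns for which symbolic safety synthesis can match arbitrary decentralized controllers with the same observations. We consider discrete time networks with box constraints and additive disturbances, where each subsystem models all the variables entering its dynamics. A pattern is laminar if, for any two variables, the two sets of subsystems that model them are nested or disjoint. For laminar patterns and computable Lipschitz dynamics, a compositional algorithm returns finite-memory symbolic controllers whenever decentralized safety is achievable with a prescribed positive margin. For every other pattern, completeness fails by an unbounded factor, already for linear systems with nilpotent state matrix. In dimension $n$, the disturbance tolerance of symbolic controllers can be $n^{1/14}$ times smaller than that of general decentralized controllers, and no algorithm approximates either tolerance from below within this factor. Tolerance is measured by scaling the disturbance box about an interior point, which need not be its center.

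## I. Introduction

In symbolic control, a continuous system is replaced by a finite model, on which a controller is computed and then refined [1], [2]. In the centralized setting this procedure is complete up to an arbitrarily small margin. If a controller exists for slightly larger disturbances, a sufficiently fine model yields one for the given disturbances [3]. The cost is exponential in the dimension.

Compositional methods reduce this cost by working on subsystems (see e.g. [4]–[6]). Meyer, Girard and Witrant [4] let subsystems overlap, so that a local controller observes variables that it does not control. Their experiments show a large reduction of conservatism. However, their maximality result requires disjoint subsystems, and when their synthesis fails one cannot tell whether the observations or the method are at fault. This raises the question of which overlaps admit a method that loses nothing, or at most a bounded factor.

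For finite-state systems, distributed synthesis is undecidable and may need infinite memory [7]–[10]. It is decidable under hierarchical information [7], [11]–[13], and for some further architectures when specifications are local [14], [15]. The negative results use exact discrete constraints, which a linear system with convex constraints and a generous margin does not obviously provide. For linear systems, nonlinear signaling can help [16], and discrete versions of Witsenhausen's problem are NP-hard to solve or approximate [17], [18]. On the other hand, quantized strategies are within a constant factor of optimal, or asymptotically optimal, in several finite-horizon problems [19], [20].

This paper answers the question for networks in which each subsystem models the variables entering its dynamics. If the overlap is laminar, we give a compositional algorithm that is complete up to any margin for computable Lipschitz dynamics. Otherwise, even for linear dynamics, symbolic controllers can lose a factor polynomial in the dimension, and no algorithm achieves any constant factor. This also holds for two subsystems in cascade, and for long rings of vector-valued subsystems with any fixed overlap radius. The factor refers to scaling a box that is not centered at the origin (Remark 1). To our knowledge, undecidability of decentralized linear safety control was not known even for a small margin. The main new tool is a rigidity lemma, by which linear constraints force a controller to follow a single run of a finite automaton, even when they are relaxed by a prescribed large factor.

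Section II gives the definitions. Section III treats laminar overlaps, and Section IV two subsystems in cascade. Section V combines them into the classification and applies it to rings.

## II. Preliminaries

### A. System description

We use the maximum norm unless stated otherwise, with unit ball $\mathbb B$. A box is a product of compact intervals with rational endpoints.

Let $I=\{1,\dots,n\}$ index the scalar states and $\Sigma=\{1,\dots,m\}$ the subsystems. As in [4], subsystem $\sigma$ *models* the states in $I_\sigma\subseteq I$ and *controls* those in $I_\sigma^c\subseteq I_\sigma$. The sets $I_\sigma^c$, possibly empty, partition $I$. A *network* is given by
$$x_{I_\sigma^c}(t+1)\in f_\sigma(x(t),u_\sigma(t))+\mathcal W_{I_\sigma^c},\qquad u_\sigma(t)\in\mathcal U_\sigma,\quad x(0)\in\mathcal X^0,$$
and a safe set $\mathcal X\supseteq\mathcal X^0$. The sets $\mathcal W,\mathcal U_\sigma,\mathcal X^0,\mathcal X$ are boxes.

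**Assumption 1.** Each $f_\sigma$ depends on $x$ only through $x_{I_\sigma}$. It has a known rational Lipschitz constant $\ell$ and can be evaluated to any precision at rational points.

### B. Decentralized and symbolic controllers

**Definition 1.** A *decentralized controller* is a family of arbitrary maps
$$u_\sigma(t)=C_\sigma(x_{I_\sigma}(0),\dots,x_{I_\sigma}(t))\in\mathcal U_\sigma .$$
It is *safe for $\mathcal W$* if all closed-loop trajectories stay in $\mathcal X$. It is *symbolic* if each $C_\sigma$ is a finite-state machine that reads only the cell of $x_{I_\sigma}(t)$ in a finite partition into products of intervals.

A network is *linear* if the $f_\sigma$ are linear with rational coefficients, $\mathcal X^0=\{0\}$, $0\in\mathcal U_\sigma$, and $0$ is interior to $\mathcal W$ and $\mathcal X$. Its *tolerance* is
$$\lambda^*=\sup\{\lambda\ge0 : \text{some decentralized controller is safe for }\lambda\mathcal W\}.$$
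Its *symbolic tolerance* $\lambda^s$ is defined likewise with symbolic controllers. Clearly $0\le\lambda^s\le\lambda^*<\infty$.

### C. Overlap patterns

**Definition 2.** Let $\Sigma_i=\{\sigma : i\in I_\sigma\}$. An *overlap pattern* is a family $\mathcal H$ of nonempty subsets of $\Sigma$. A network has pattern $\mathcal H$ if $\Sigma_i\in\mathcal H$ for all $i$. The pattern is *laminar* if any two of its members are nested or disjoint.

An example is a building where each controller sees its own room, the common areas of its floor, and those of the building. The same condition defines hierarchical queries in database theory [21].

### D. Tilings

A tile has a backward and a forward color in each direction $d\in\{1,2\}$. Let $\iota_1,\iota_2$ be the unit vectors of $\mathbb Z^2$. A *tiling* by a finite nonempty tile set $\mathcal T$ is a map $\Theta:\mathbb Z^2\to\mathcal T$ such that, in each direction $d$, the forward color of $\Theta(\alpha)$ is the backward color of $\Theta(\alpha+\iota_d)$. It is *periodic* if it has some period $P\ge1$ in both directions. By compactness, a tiling exists if arbitrarily large squares can be tiled. We use two published results.

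- Some tile set admits a tiling but no periodic tiling [22].
- No algorithm that halts on all tile sets accepts those with a periodic tiling and rejects those with no tiling [23].

## III. Compositional synthesis for laminar overlaps

Throughout this section Assumption 1 holds and $\varepsilon>0$ is a given rational margin.

### A. Symbolic subsystems

Let $\eta=\varepsilon/(2\ell+3)$. Partition each $\mathcal X_i$ into finitely many intervals of length at most $\eta$, with rational endpoints, so that $\mathcal X_i^0$ is a union of them. Choose a rational point in each interval. Products of these intervals are called cells, and $\hat s$ denotes the chosen point of cell $s$.

Let $X_\sigma$ be the set of cells over $I_\sigma$, and $U_\sigma$ a finite rational $\eta$-net of $\mathcal U_\sigma$. For $(s,u)\in X_\sigma\times U_\sigma$, compute a rational $\tilde f$ within $\eta$ of $f_\sigma(\hat s,u)$ and set
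$$\Phi_\sigma(s,u)=\tilde f+\mathcal W_{I_\sigma^c}+(\ell+1)\eta\mathbb B .$$
For $x\in s$ and $u'\in\mathcal U_\sigma$ with $\|u-u'\|\le\eta$, we have
$$f_\sigma(x,u)+\mathcal W_{I_\sigma^c}\subseteq\Phi_\sigma(s,u),\qquad \Phi_\sigma(s,u)+\eta\mathbb B\subseteq f_\sigma(\hat s,u')+\mathcal W_{I_\sigma^c}+\varepsilon\mathbb B. \tag{1}$$

The pair $(s,u)$ is *unsafe* if $\Phi_\sigma(s,u)\not\subseteq\mathcal X_{I_\sigma^c}$. Its *successors* are the cells $s'\in X_\sigma$ whose projection on $I_\sigma^c$ meets $\Phi_\sigma(s,u)$. If $I_\sigma^c$ is empty, all pairs are safe and all cells are successors.

A *local strategy* maps nonempty words over $X_\sigma$ to $U_\sigma$. Given one for each $\sigma$, a *play* is a finite sequence of cells over $I$ that starts in $\mathcal X^0$ and whose projections follow the successor relations under these strategies. The strategies *win* if no unsafe pair is chosen in any play. The next lemma adapts the argument of [3].

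**Lemma 3.** Winning strategies, applied to the cells of the state, are safe for $\mathcal W$. If a decentralized controller is safe for $\mathcal W+\varepsilon\mathbb B$, then winning strategies exist.

*Proof.* Under winning strategies, induction and the first inclusion in (1) show that every trajectory stays in $\mathcal X$ and that its cells form a play.

For the second claim, feed the points $\hat s$ to the given controller and round its inputs to $U_\sigma$. By induction and the second inclusion, the chosen points along any play form a trajectory of the given controller under disturbances in $\mathcal W+\varepsilon\mathbb B$. All one-step continuations of this trajectory lie in $\mathcal X$. The same inclusion then shows that all chosen pairs are safe. ∎

### B. Composition

We now suppose that the pattern $\mathcal H$ is laminar. The construction below is a branching form of the subset construction for hierarchical games [7], [11]. It is also related to the common information approach [24].

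Add $\Sigma$ and all singletons to $\mathcal H$. The resulting sets form a tree under inclusion, and the children of an internal node partition it. For a node $N$, let $I_N=\bigcap_{\sigma\in N}I_\sigma$, and let $Y_N$ be the set of cells over $I_N$. We use laminarity through the following property.

**(L)** If $N'$ is a child of $N$, a coordinate modeled by a member of $N'$ either belongs to $I_N$ or is modeled by no subsystem outside $N'$.

Indeed, if $\Sigma_i$ meets $N'$ and does not contain $N$, it is a proper subset of $N$. It then lies in a child of $N$, which must be $N'$.

An *arena* over an alphabet $Y$ has finitely many states, an initial state, and finitely many *moves* at each state. A move defines a partial map from $Y$ to states and is marked safe or unsafe. We attach an arena $S_N$ over $Y_N$ to each node.

- For a leaf $\{\sigma\}$, the states are the cells of $X_\sigma$ and an extra initial state. The moves at $s$ are the inputs $u\in U_\sigma$, marked like $(s,u)$. Each is the identity map on the successors of $(s,u)$. The initial state has one move, which is safe and is the identity on the cells in $\mathcal X^0_{I_\sigma}$.
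- For a node with children $N_1,\dots,N_r$, a state is a tuple $(P_1,\dots,P_r)$, where $P_j$ is a nonempty set of states of $S_{N_j}$. Initially each $P_j$ consists of the initial state. A move selects a move $\nu_{j,q}$ for every $j$ and $q\in P_j$, and is unsafe if one of these is. On the letter $y$ it leads to the sets
$$P_j'=\{\nu_{j,q}(y') : q\in P_j,\ y'\in Y_{N_j}\text{ projects to }y\},$$
provided that all of them are nonempty.

**Proposition 4.** Winning local strategies exist if and only if unsafe moves can be avoided forever in $S_\Sigma$, whatever the letters. In that case, finite-state winning strategies can be computed.

*Proof.* A strategy $\varsigma$ in an arena chooses a move as a function of the word read so far. Let $\mathcal L(\varsigma)$ be the set of words along which its moves are defined. Let $\mathcal B(\varsigma)\subseteq\mathcal L(\varsigma)$ be those after which it chooses an unsafe move.

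Fix winning local strategies $\varsigma_\sigma$, viewed as strategies in the leaf arenas. Let $\mathcal L_N$ be the set of words over $Y_N$ that extend to the coordinates $\bigcup_{\sigma\in N}I_\sigma$ with projections in $\mathcal L(\varsigma_\sigma)$ for all $\sigma\in N$. Let $\mathcal B_N$ be the set of words having such an extension with some projection in $\mathcal B(\varsigma_\sigma)$. By (L), extensions for different children can be glued. With $\pi$ the projection on $I_N$, this gives
$$\mathcal L_N=\bigcap_j\pi(\mathcal L_{N_j}),\qquad \mathcal B_N=\mathcal L_N\cap\bigcup_j\pi(\mathcal B_{N_j}). \tag{2}$$

We claim that $S_N$ has a strategy $\varsigma_N$ with $\mathcal L(\varsigma_N)\subseteq\mathcal L_N$ and $\mathcal B(\varsigma_N)\subseteq\mathcal B_N$. This holds for leaves. For an internal node, we maintain the following invariant: after a word $w$, every $q\in P_j$ is reached by $\varsigma_{N_j}$ on some word $w'$ with $\pi(w')=w$. Choose one such $w'$ and let $\nu_{j,q}=\varsigma_{N_j}(w')$. The definition of $P_j'$ preserves the invariant, and (2) gives the claim. Since $\mathcal B_\Sigma=\emptyset$, the strategy $\varsigma_\Sigma$ avoids unsafe moves.

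Conversely, avoiding unsafe moves in $S_\Sigma$ is a finite safety game with perfect information. The usual fixed point algorithm [1] decides it and gives a memoryless strategy.

Let controller $\sigma$ store a state $q_N$ for each node $N\ni\sigma$. The move at the root is given by that strategy, and the move at a child $N_j$ is the one that its parent's move selects for $q_{N_j}$. Controller $\sigma$ applies the move at its leaf. It then updates each $q_N$ with the new cell over $I_N$, which it observes. All members of $N$ thus store the same $q_N$.

Along a play, induction on time, and from the leaves upward at each step, shows that all updates are defined and that $q_{N_j}$ belongs to the $j$-th component of $q_N$. An unsafe move at a leaf would therefore make the move at the root unsafe. ∎

Combining Lemma 3 and Proposition 4 yields completeness.

**Theorem 5.** There is an algorithm that, given a network with laminar pattern satisfying Assumption 1 and a rational $\varepsilon>0$, does one of the following:

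- it returns a symbolic controller that is safe for $\mathcal W$;
- it correctly reports that no decentralized controller is safe for $\mathcal W+\varepsilon\mathbb B$.

### C. Complexity

The size of $S_\Sigma$ is bounded by a tower of exponentials whose height grows with that of the tree. The dependence on the number of subsystems can nevertheless be made polynomial.

**Proposition 6.** Suppose that the pattern is laminar and that $|I_\sigma|,|X_\sigma|,|U_\sigma|\le\kappa$ for all $\sigma$. Given the symbolic subsystems, the game can be solved in time $c(\kappa)m^{O(1)}$, with at most $c(\kappa)$ memory states per controller, for a computable function $c$.

*Proof.* Call a child of $N$ *passive* if its members control no coordinate of $I_N$. All but at most $\kappa$ children are passive. Two passive children are *twins* if their symbolic subsystems coincide after a renaming that fixes the coordinates of $I_N$ and their cells.

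Deleting one twin, together with the coordinates it controls, preserves the existence of winning strategies. Indeed, under winning strategies of the full game, a play of the reduced game extends step by step to a full play, because safe pairs have successors and the deleted subsystems constrain only deleted coordinates. Conversely, copy the strategies of the remaining twin to the deleted one. A full play then restricts to a reduced play whichever twin is kept.

Delete twins from the leaves upward. The tree has height at most $\kappa+1$. By induction on the height, the sizes of the pruned subtrees and their number up to renaming are bounded computably in terms of $\kappa$. Apply Proposition 4 to the remaining game and copy the strategies back. ∎

## IV. Inapproximability for two subsystems

In this section a *sender* drives a *receiver*, and each observes only its own state. The sender is meant to output a unit vector naming an edge of a finite graph. The receiver must reproduce certain linear functions of this vector from noisy readings of others. The disturbance can blind the receiver for as long as it likes and then test it once. These tests will force discrete behavior. Uncertainty about two starting times will then force a tiling, an idea that comes from [7]–[9].

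### A. System description

Fix a tile set $\mathcal T$ and an integer $M\ge2$. Let $R=5M$, $L=8M$ and $V=20M^2$. For $v\in\{0,\dots,V\}$, let $\beta(v)=(\beta_1(v),\beta_2(v))$ be the two binary digits of $\lfloor v/R\rfloor \bmod 4$.

**The graph.** Its vertices are the tuples $\omega=(v,p_1,p_2,T)$, with value $v\in\{0,\dots,V\}$, counters $p_d\in\{0,\dots,2L-1\}$ and tile $T\in\mathcal T$. There is an edge from $\omega$ to $(v',p_1',p_2',T')$ when, for $d=1,2$,
$$p_d'=\begin{cases}\beta_d(v')&\text{if }p_d=0,\\ p_d+1&\text{if }0<p_d<2L-1,\\ L&\text{if }p_d=2L-1.\end{cases}$$
Fix a vertex $\omega_0=(0,0,0,T_0)$.

Along a path starting with both counters zero, the *age* $\alpha_d$ is the number of vertices visited so far with $p_d\ne0$. Then $\min(p_d,L)=\min(\alpha_d,L)$ and $p_d\equiv\alpha_d\pmod L$.

Let $\mathcal K$ be the set of edges, and
$$K=|\mathcal K|=(V+1)^2(2L)^2|\mathcal T|^2 .$$
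For an edge $k$, write $v(k),p_d(k),T(k)$ for the entries of its head, and let $\rho_d(k)=\min(p_d(k),L)$. We identify functions on $\mathcal K$ with vectors of $\mathbb R^K$, whose unit vectors are denoted $e_k$.

**The tests.** A test is a pair $\tau=(h_\tau,\varphi_\tau)$ of functions on $\mathcal K$ from the following list.

- **(T1)** $h\equiv0$ and $\varphi\equiv1$.
- **(T2)** $h=e_j-\gamma e_i$ and $\varphi=e_j$, for edges $i\ne j$ and $\gamma\in\{0,1/M,\dots,1\}$.
- **(T3)** There is one test for each direction $d$, residue $c\in(\mathbb Z/L\mathbb Z)^2$ and color $\chi$. Set $h(k)=1$ if $p_1(k),p_2(k)\ge L$ and $(p_1(k),p_2(k))$ is congruent to $c$ or to $c+\iota_d$. Set $\varphi(k)=1$ if, in addition, $\chi$ is the forward color (first case) or backward color (second case) of $T(k)$ in direction $d$. All other values are $0$.

**The dynamics.** Let $\delta=1/(40K^2)$, $\eta=\delta/(2M)$ and $W=17KM$. The sender has input $a\in[0,1]^K$. Its states are a *command* $g$, *masks* $\mu_\tau$, registers and errors:
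$$\begin{aligned}
&g^+\in[0,V],\qquad \mu_\tau^+\in[0,W],\qquad \bar\mu_\tau^+=\mu_\tau,\qquad \bar a^+=a,\qquad \bar{\bar a}^+=\bar a,\\
&z^+=g-\langle v,a\rangle,\qquad z_\omega^+=\sum_{\mathrm{tail}(k)=\omega}a_k-\sum_{\mathrm{head}(k)=\omega}\bar a_k\quad(\omega\ne\omega_0).
\end{aligned}\tag{3}$$
The receiver has an input $b_\tau\in[0,1]$ for each test. Its states are the *link variables*
$$\begin{aligned}
y_\tau^+&\in\langle h_\tau,\bar a\rangle+\mu_\tau+[-\tfrac14,\tfrac14], & r_d^+&\in\langle\rho_d,\bar{\bar a}\rangle+[-M,M],\\
\overline y_\tau^+&\in\langle\varphi_\tau,\bar{\bar a}\rangle+8\bar\mu_\tau+[0,W], & \underline y_\tau^+&\in\langle\varphi_\tau,\bar{\bar a}\rangle-8\bar\mu_\tau+[-W,0],
\end{aligned}\tag{4}$$
together with
$$\bar b_\tau^+=b_\tau,\qquad \overline z_\tau^+=\bar b_\tau-\overline y_\tau,\qquad \underline z_\tau^+=\underline y_\tau-\bar b_\tau. \tag{5}$$
Thus $a(t)$ appears in $y$ at time $t+2$, and in $r,\overline y,\underline y$ only at time $t+3$. The answer $b(t+2)$ is compared with $\overline y(t+3)$ and $\underline y(t+3)$.

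The initial state is $0$, and the state matrix satisfies $A^4=0$. The displayed intervals form a box $\mathcal W_0$. We disturb every coordinate by taking
$$\mathcal W=\mathcal W_0+\frac{\eta}{\sum_{j\ge0}\|A^j\|}\,\mathbb B .$$
The safe set is given by
$$|z|\le1,\qquad |z_\omega|\le\eta,\qquad \overline z_\tau\le\eta,\qquad \underline z_\tau\le\eta .$$
All its other bounds are taken so large that no admissible inputs and disturbances reach them, which is possible since $A$ is nilpotent.

This linear network is computable from $(\mathcal T,M)$. It has $O(K^2M)$ tests, so its dimension satisfies
$$K\le n=O(M^{13}|\mathcal T|^4). \tag{6}$$

### B. From tilings to controllers

**Proposition 7.** If $\mathcal T$ admits a tiling, then $\lambda^*\ge1$. If it admits a periodic tiling, then $\lambda^s\ge1$.

*Proof.* Split each disturbance into a part in $\mathcal W_0$ and a remainder. For the inputs actually applied, the state is within $\eta$ of the *ideal* state driven by the first part alone.

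Let $\Theta$ be a tiling. The sender follows a path from $\omega_0$. At time $t$ it rounds $g(t)$ to the nearest $v\in\{0,\dots,V\}$ and updates its counters and ages $\alpha(t)$. It takes the edge $k(t)$ to the vertex with this value, these counters and tile $\Theta(\alpha(t))$, and applies $a(t)=e_{k(t)}$. Then $|z|\le\frac12+2\eta\le1$ and $|z_\omega|\le\eta$.

The reading $r_d(t+3)$ is within $M+1$ of $\min(\alpha_d(t),L)$. Let $t_d$ be the first $t$ with $r_d(t+3)\ge4M$. Then $|\alpha_d(t_d)-4M|\le M+1$. If $\alpha_d(t)\ge L$, then $t_d\le t-1$. In that case the receiver knows at time $t+2$ the estimate $4M+t-t_d$ of $\alpha_d(t)$, with error at most $M+1$.

Each $h_\tau(k)$ is either $1$ or nonpositive. We claim that the receiver can compute $\varphi_\tau(k(t))$ at time $t+2$ if it knows which case holds. This is clear for (T1) and (T2), and for (T3) when $h_\tau(k(t))=0$. In the remaining case, $\alpha(t)\in\{\alpha,\alpha+\iota_d\}$ for some $\alpha\equiv c$. This $\alpha$ is within $M+2<L/2$ of the estimate, so it is determined. The value $\varphi_\tau(k(t))$ says whether the side shared by $\Theta(\alpha)$ and $\Theta(\alpha+\iota_d)$ has color $\chi$, which proves the claim.

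The receiver guesses that $h_\tau(k(t))=1$ exactly when $y_\tau(t+2)\ge\frac12$, and outputs the resulting bit. It outputs $0$ at times $0$ and $1$, and whenever a required estimate is unavailable. If the ideal mask $\mu_\tau(t+1)$ is at most $\frac18$, the guess is correct. Otherwise $8\mu_\tau(t+1)>1$ covers any error. The ideal values of $\overline z_\tau$ and $\underline z_\tau$ are therefore always nonpositive, and the controller is safe.

If $\Theta$ has period $P$, both controllers can store their ages and estimates modulo $LP$. They use finitely many thresholds, so they are symbolic. ∎

### C. Rigidity

From now until Proposition 11, we suppose that some decentralized controller is safe for $\mathcal W/M$. Multiplying all signals by $M$ gives a controller with $a\in[0,M]^K$ that keeps the state in $M\mathcal X$ under disturbances in $\mathcal W$. We work with this controller and use only disturbances in $\mathcal W_0$.

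Let $\mathbf g$ be a word of length $t\ge0$ over $\{0,\dots,V\}$. Apply its letters as the commands $g(1),\dots,g(t)$, together with the *blinding masks*
$$\mu_\tau(j+1)=KM-\langle h_\tau,a(j)\rangle\in[0,2KM],\qquad 0\le j<t .$$
This determines the sender's input at time $t$, which we denote by $a(\mathbf g)$. Safety implies
$$|g(t)-\langle v,a(t)\rangle|\le M,\qquad \Big|\sum_{\mathrm{tail}(k)=\omega}a_k(t)-\sum_{\mathrm{head}(k)=\omega}a_k(t-1)\Big|\le\frac\delta2\quad(\omega\neq\omega_0), \tag{7}$$
where $g(0)=0$ and $a(-1)=0$.

Two words of equal length $t$ are *confusable* if the inputs $a(j),a'(j)$ that they produce satisfy $|\langle\rho_d,a(j)-a'(j)\rangle|\le2M$ for $d=1,2$ and all $j\le t$. Two vectors $a,a'$ are *compatible* if, for every test,
$$|\langle h_\tau,a-a'\rangle|\le\tfrac12\quad\Longrightarrow\quad|\langle\varphi_\tau,a-a'\rangle|\le\delta .$$

**Lemma 8.** If $\mathbf g$ and $\mathbf g'$ are confusable, then $a(\mathbf g g)$ and $a(\mathbf g'g')$ are compatible for all letters $g,g'$.

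*Proof.* Let these inputs be applied at time $t$, and let $\tau$ be a test satisfying the premise. We choose the remaining disturbances so that the link variables agree in the two runs up to time $t+2$. Unspecified disturbances are zero.

For $0\le j<t$, the blinding masks give $y(j+2)=KM$ in every test. The one-sided disturbances in (4) can set $\overline y(j+3)=17KM$ and $\underline y(j+3)=-16KM$. By confusability, $r_d(j+3)$ can be set to the midpoint of its two undisturbed values.

For $j=t$, blind all tests except $\tau$. For $\tau$, use the mask $0$ and set $y_\tau(t+2)$ to the midpoint of its two undisturbed values. The sender sees this mask only after choosing $a(t)$.

The receiver has the same observations in both runs, so it gives the same answer $b_\tau(t+2)$. In each run $\overline y_\tau(t+3)=\underline y_\tau(t+3)=\langle\varphi_\tau,a(t)\rangle$. By (5) and safety, this number is within $M\eta=\delta/2$ of the common answer. ∎

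We say that $a$ and $a'$ *differ at $j$* if $|a_j-a_j'|>\frac12$, and that they *differ* if they differ at some $j$. The counting step in the next proof is a simple case of the sunflower argument for equidistant codes [25].

**Lemma 9 (Rigidity).** Let $\mathcal A\subseteq[0,M]^K$ be a set of pairwise compatible vectors, containing $6M+2$ vectors that pairwise differ. Then there are a number $\theta$ with $\frac12<|\theta|\le M$ and a labeling $k:\mathcal A\to\mathcal K$ such that
$$\big|\langle\psi,a-a'\rangle-\theta\,\big(\psi(k(a))-\psi(k(a'))\big)\big|\le\tfrac1{10} \tag{8}$$
for all $a,a'\in\mathcal A$ and all $\psi$ with $\|\psi\|\le K$. Vectors with equal labels do not differ, and vectors with distinct labels differ exactly at their two labels.

*Proof.* Let $\Delta=a-a'$ with $a,a'\in\mathcal A$. By (T2) with $\gamma=0$, if $|\Delta_j|\le\frac12$ then $|\Delta_j|\le\delta$. Hence not differing at $j$ is an equivalence relation on $\mathcal A$.

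Suppose that $\Delta_i\ge\Delta_j>\frac12$ with $i\ne j$. Choose $\gamma$ within $1/(2M)$ of $\Delta_j/\Delta_i$. Then $|\Delta_j-\gamma\Delta_i|\le\frac12$, and (T2) gives the contradiction $\Delta_j\le\delta$. So at most one entry of $\Delta$ exceeds $\frac12$, and likewise at most one is below $-\frac12$. By (T1), $|\sum_j\Delta_j|\le\delta$. Since $K\delta<\frac12$, two vectors of $\mathcal A$ differ at no coordinate or at exactly two.

Let $a^0$ be one of the $6M+2$ given vectors, and let $D(a)$ be the set of coordinates where $a$ differs from $a^0$. Any two nonempty sets $D(a),D(a')$ intersect, since otherwise $a$ and $a'$ would differ at four coordinates.

Two differing vectors with the same set $D$ differ at both of its coordinates. As the entries lie in $[0,M]$, at most $2M$ of the given vectors share a set $D$. Hence at least four distinct two-element sets occur. A pairwise intersecting family of at least four two-element sets has a common element $i$. Define $k(a)$ by $D(a)=\{i,k(a)\}$, and let $k(a)=i$ if $D(a)$ is empty.

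Two vectors with distinct labels other than $i$ differ at these two labels, hence not at $i$. By transitivity, no two vectors with labels other than $i$ differ at $i$. This gives the last statement of the lemma.

Choose $a^1$ with $k(a^1)\ne i$, and let $\theta=a_i^0-a_i^1$. For $a\in\mathcal A$, consider
$$E=a-a^0-\theta\,(e_{k(a)}-e_i).$$
Every entry of $E$, except possibly the one at $k(a)$, has absolute value at most $\delta$. So does the sum of all entries. Hence $\|E\|_1\le2K\delta$, and the left side of (8) is at most $4K^2\delta=\frac1{10}$. ∎

For a word $\mathbf g$, let $\mathcal A(\mathbf g)=\{a(\mathbf g g):g=0,\dots,V\}$. Its elements are pairwise compatible by Lemma 8. If $a(\mathbf gg)$ and $a(\mathbf gg')$ do not differ, then (7) gives $|g-g'|\le2M+KV\delta<3M$. The commands $0,3M,\dots,3M(6M+1)\le V$ therefore give $6M+2$ pairwise differing vectors. We define $k(\mathbf gg)$ as the label of $a(\mathbf gg)$ in $\mathcal A(\mathbf g)$.

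This label is the only coordinate at which $a(\mathbf gg)$ differs from every vector of $\mathcal A(\mathbf g)$ from which it differs at all. It is thus unchanged when Lemma 9 is applied to a larger set. Together with Lemma 8, this gives the following property.

**(R)** For any family of pairwise confusable words $\mathbf g$, inequality (8) holds on the union of the sets $\mathcal A(\mathbf g)$, with a single $\theta$ and the labels $k(\mathbf gg)$.

### D. From controllers to tilings

**Lemma 10.**

1. For every word $\mathbf g$, the pair $\beta(v(k(\mathbf gg)))$ takes all four values as $g$ varies.
2. The labels of the nonempty prefixes of any word form a path starting at a vertex with both counters zero.

*Proof.* 1) Write $v_g=v(k(\mathbf gg))$. By (7) and (8),
$$|g-g'-\theta(v_g-v_{g'})|\le2M+\tfrac1{10}.$$
Since the $v_g$ are integers, $|v_{g+1}-v_g|\le4M+2\le R$. Also $|v_V-v_0|\ge20M-3\ge3R$. Hence $\lfloor v_g/R\rfloor$ takes four consecutive values.

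2) Call a vertex *started* if one of its counters is nonzero. An edge with started head has $v(k)\ge R$ or has a tail other than $\omega_0$. By (7) at time $0$ and nonnegativity, such edges have total weight at most $\frac15+K\delta/2$ in $a(0)$. By (7) at time $1$, each edge with started tail has weight below $\frac12$ in $a(1)$, whatever the command. No two such inputs differ at that edge, so it is not a label at time $1$.

We proceed by induction. Suppose that the tails of the labels $k(\mathbf gg)$ have the same counters for all $g$, as just shown for the empty word. We prove that
$$\mathrm{tail}\,k(\mathbf ggg')=\mathrm{head}\,k(\mathbf gg)\quad\text{for all }g,g',$$
which also gives the induction hypothesis for $\mathbf gg$.

The values $\rho_d(k(\mathbf gg))$ vary by at most $1$ with $g$. Since $|\theta|+\frac1{10}\le2M$, inequality (8) shows that the words $\mathbf gg$ are pairwise confusable. So (R) applies to all the vectors $a(\mathbf ggg')$, with some number $\theta'$.

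Take two extensions of $\mathbf g$ by two letters. Let $\omega,\tilde\omega$ be the heads of their next-to-last labels, and $\xi,\tilde\xi$ the tails of their last labels. Subtract their balance constraints in (7) at a vertex $\zeta\ne\omega_0$, and apply (8) at both times. This gives
$$\big|\theta(1_{\omega=\zeta}-1_{\tilde\omega=\zeta})-\theta'(1_{\xi=\zeta}-1_{\tilde\xi=\zeta})\big|\le\tfrac15+K\delta<\tfrac12 .$$
The same bound holds for $\zeta=\omega_0$, by first summing the constraints over all other vertices and then applying (8).

If $\omega\ne\tilde\omega$, the choices $\zeta=\omega$ and $\zeta=\tilde\omega$ give $\{\xi,\tilde\xi\}=\{\omega,\tilde\omega\}$. By part 1, there are at least two choices of $\tilde\omega\ne\omega$. Hence $\xi=\omega$. ∎

**Proposition 11.** If a decentralized controller is safe for $\mathcal W/M$, then $\mathcal T$ admits a tiling. If this controller is symbolic, then $\mathcal T$ admits a periodic tiling.

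*Proof.* Let $s=(s_1,s_2)$ be a pair of positive integers. Using Lemma 10, choose at each time $t\geq1$ the least command whose label $k$ satisfies $\beta_d(v(k))=1_{t=s_d}$ for $d=1,2$. The resulting labels $k^s(t)$ form a path with ages $\alpha_d(t)=\max(0,t-s_d+1)$.

Let $s'=s-\iota_d$ also have positive entries. The values of $\rho_1$ and $\rho_2$ on $k^s(t)$ and $k^{s'}(t)$ differ by at most $1$. If the two command words are confusable at length $t-1$, then (R) shows that they are confusable at length $t$. They are therefore confusable at every length.

Suppose that the ages $\alpha$ for $s$ at time $t$ are both at least $L$. The ages for $s'$ are then $\alpha+\iota_d$. Let $\Delta$ be the difference of the two inputs at time $t$, and consider any test (T3) with direction $d$ and residue $c\equiv\alpha$. Both labels have $h=1$, so (8) gives $|\langle h,\Delta\rangle|\le\frac1{10}$. Lemma 8 gives $|\langle\varphi,\Delta\rangle|\le\delta$. By (8) again, and since $|\theta|>\frac12$, both labels have the same value of $\varphi$. This holds for every color, so the two tiles match in direction $d$.

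For fixed $t$, placing $T(k^s(t))$ at position $(t-s_1+1,t-s_2+1)$ thus tiles the square $\{L,\dots,t\}^2$. Since $t$ is arbitrary, a tiling exists.

Now let the controller be symbolic. Under integer commands and blinding masks, the sender's memory and its states other than $g$ range over a finite set. They determine the map $g\mapsto a(\mathbf gg)$, hence the labels and the commands chosen above. So $T(k^s(t))$ is the output of a finite automaton reading the prescribed bit pairs. For $s_1<s_2<t$, the word read is
$$(0,0)^{s_1-1}\,(1,0)\,(0,0)^{s_2-s_1-1}\,(0,1)\,(0,0)^{t-s_2}.$$
For some $P\ge1$, the transition map $\Psi$ of the letter $(0,0)$ satisfies $\Psi^{j+P}=\Psi^j$ for all $j\ge P$. Shifting $s_1$ or $s_2$ by $P$ therefore leaves the tile unchanged, as long as the three exponents exceed $P$. For large $t$, the tiled square contains a block of side $P+1$ whose opposite boundary rows and columns coincide. This block generates a periodic tiling. ∎

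Propositions 7 and 11 together give the negative result.

**Theorem 12.** Consider linear networks with nilpotent state matrix that consist of two subsystems in cascade without overlap.

1. There are such networks of arbitrarily large dimension $n$ with $\lambda^*\ge1$ and $\lambda^s\le n^{-1/14}$.
2. No algorithm returns, for every such network, a rational number in $[\,n^{-1/14}\lambda^s,\ \lambda^*\,]$.

*Proof.* By (6), for each $\mathcal T$ we have $n<M^{14}$ for all large $M$, and such an $M$ can be found by search.

For part 1, take a tile set with a tiling but no periodic tiling. Then $\lambda^*\ge1$ and $\lambda^s\le1/M<n^{-1/14}$.

For part 2, suppose that such an algorithm exists. If $\mathcal T$ has a periodic tiling, then $\lambda^s\ge1$ and the output exceeds $1/M$. If $\mathcal T$ has no tiling, the output is at most $\lambda^*\le1/M$. This contradicts [23]. ∎

**Remark 1.** The origin is interior to $\mathcal W$, but the masks are almost one-sided, and the proof uses this. We do not obtain a large factor for boxes centered at the origin. The failure of completeness in the sense of Theorem 5 does not depend on a choice of center. For large $n$, the networks of part 1 have no symbolic controller for $\mathcal W/2$, yet they have a decentralized controller for $\mathcal W/2+\varepsilon\mathbb B$ with some $\varepsilon>0$.

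## V. Comparisons

### A. Overlap patterns

The cascade violates Assumption 1, because the receiver does not model the states that drive it. Any pattern that is not laminar can host it without this violation.

**Theorem 13.** Let $\mathcal H$ be an overlap pattern, and consider the linear networks with pattern $\mathcal H$ that satisfy Assumption 1.

- If $\mathcal H$ is laminar, then $\lambda^s=\lambda^*$ for all of them, and this number can be computed to any precision.
- Otherwise, both conclusions of Theorem 12 hold for them, even with nilpotent state matrix.

*Proof.* Let $\mathcal H$ be laminar. For rationals $0\le\lambda<\lambda'$, one can compute $\varepsilon>0$ with $\lambda\mathcal W+\varepsilon\mathbb B\subseteq\lambda'\mathcal W$. Theorem 5 then certifies $\lambda^s\ge\lambda$ or $\lambda^*\le\lambda'$. Hence $\lambda^s=\lambda^*$. Applying this to consecutive points of a fine grid, until the second outcome occurs, locates the common value.

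Otherwise, there are $P,Q\in\mathcal H$ and subsystems $\sigma\in P\setminus Q$, $\sigma'\in Q\setminus P$ and $\sigma''\in P\cap Q$. Set $\Sigma_i=P$ for the variables of (3), and $\Sigma_i=Q$ for those of (4) and (5). Let $\sigma$ control (3) with input $a$, let $\sigma''$ control (4), and let $\sigma'$ control (5) with input $b$. No other input has any effect.

Assumption 1 holds, since $\sigma''$ models all the variables. The two effective controllers have exactly the observations of the sender and the receiver. Hence $n$, $\lambda^*$ and $\lambda^s$ are unchanged. ∎

### B. Particular case: rings

The experiments in [4] use a ring of rooms, each modeling its two neighbors. More generally, consider a ring of $m$ subsystems with vector states and nearest-neighbor coupling. Each input acts only on the state of its own subsystem, and each subsystem models all states within distance $r$.

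**Corollary 14.** For any fixed $r\ge1$ and $m\ge3r+2$, both conclusions of Theorem 12 hold for linear networks of this form with nilpotent state matrix.

*Proof.* Place (3) in subsystem $1$. Write the undisturbed right-hand sides of (4) into subsystem $2$, and shift them along the ring to subsystem $2r+2$, one position per step. Add the disturbances of (4) on entry into subsystem $r+2$. Place (5) in subsystem $2r+2$, with $r$ extra delays on $b$. Give the remaining subsystems idle states, and let all other inputs have no effect. Define $\mathcal W$ and $\mathcal X$ as before, using the new nilpotent state matrix.

Since $m\ge3r+2$, the sender observes none of the subsystems $r+2,\dots,2r+2$, and the receiver observes none of $1,\dots,r+1$. Under disturbances in $\mathcal W_0$, the sender's extra observations are functions of its own past. The receiver sees the link variables $r$ steps later than before, and its answers are due $r$ steps later. The proofs of Propositions 7 and 11 therefore apply with this shift. The upper bound in (6) changes only by a factor depending on $r$ and $m$. ∎

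**Remark 2.** Both tolerances are nondecreasing in the sets $I_\sigma$. It is asked in [4, Section V-B] whether the controller constructed there also grows when subsystems are enlarged so as to overlap. It need not.

In the notation of that paper, take $\mathcal X=[0,1]\times[0,2]$, $\mathcal P_1=\{[0,1]\}$, $\mathcal P_2=\{[0,1),[1,2]\}$ and $\mathcal U=\mathcal V=\{0\}\times\{0,1\}$. Let $F(x,u)=\{(0,u_2)\}$ if $x_2<1$ and $F(x,u)=\{(0,3)\}$ otherwise, and let $\overline F=F$. With two scalar subsystems, the lower cell is in the domain of the controller. Now let subsystem $1$ also model $x_2$. Its upper cell leads to $Out_1$, and its lower cell can lead to the upper one because $u_2$ is unmodeled. The controller becomes empty.

## VI. Conclusion

For networks whose subsystems model the variables entering their dynamics, the overlap pattern decides whether symbolic safety synthesis can be complete. Laminar patterns allow a compositional algorithm that is complete up to any margin for computable Lipschitz dynamics. For every other pattern, no sound terminating method guarantees a constant fraction of the tolerance, even on linear systems. Guarantees for such patterns therefore need further assumptions on the dynamics or the constraint sets.

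Two questions remain open: whether a constant factor is achievable when the disturbance box is centered at the origin, and whether the negative result persists for rings of scalar subsystems.
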